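\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ED}{\mathcal{P}_{\mathcal{ED}}}
\newcommand{\HD}{\mathcal{P}_{\mathcal{HD}}}
\newcommand{\QHD}{\mathcal{P}_{\mathcal{QHD}}}
\newcommand{\eps}{\varepsilon}

\title{Learning Time Dependent Choice from Finitely Many Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chase and Prasad showed that exponential, hyperbolic, and quasi-hyperbolic discounting over $T$ periods all have VC dimension $(1+o(1))\log_2 T$ when payoffs are arbitrary real numbers. We determine how far this can be improved when payoffs come from a finite set. With payoffs in $\{0,\ldots,B\}$, all three models have VC dimension $\log_2 N+O(\log\log N)$, where $N=\min\{T,\sqrt{T\log_2(B+1)}\}$. If the payoff set is fixed and the discount parameter is confined to a fixed interval, the models separate. Exponential and quasi-hyperbolic discounting with discount factor bounded away from $1$ have VC dimension bounded independently of $T$, while hyperbolic discounting has VC dimension $(\frac12+o(1))\log_2 T$ on every interval of positive length. For a class of models with decreasing impatience, we show that the long-run discount rate determines the leading term. Finally, we give binary plans on which stream-based active learning of an exponential discounter needs $\Omega(1/\eps)$ labels, for errors $\eps$ down to $2^{-T/14}$ and large $T$.
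\end{abstract}

\section{Introduction}

We study how many choices an analyst must observe in order to learn an agent's time preferences, when plans pay amounts from a finite list. The setting is that of Chase and Prasad \cite{CP}. An agent compares plans over $T$ periods by their discounted sums, and the analyst wishes to predict further comparisons. They proved that the three standard discounting models have the same asymptotic VC dimension, $\log T$.\footnote{Throughout, $\log$ has base $2$.} Their lower bound places the roots of a polynomial at chosen points and uses its coefficients as payoffs. It works equally well on any interval of parameters, so prior knowledge of the agent's approximate patience does not help.

This construction needs very precise payoffs. In applications a plan pays a bounded number of cents, or records only whether a reward arrives in each period. One may then ask whether the logarithmic growth survives, and whether the three models remain equally hard to learn. We answer both questions with upper and lower bounds whose leading terms match.

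\subsubsection*{Summary of results and techniques}

Our first result concerns payoffs in $\{0,\ldots,B\}$ and unrestricted parameters. The role of $T$ in the bounds of \cite{CP} is then played by $N=\min\{T,\sqrt{T\log(B+1)}\}$. Thus binary payoffs already force VC dimension about $\frac12\log T$, and the full $\log T$ requires integers with $T^{1-o(1)}$ digits.

Our second result fixes a finite set of payoffs and lets the analyst know an interval containing the discount parameter. For exponential and quasi-hyperbolic discounting, any bound $\delta\le1-\eta$ makes the sample complexity bounded in $T$. For hyperbolic discounting, no fixed interval of positive length changes even the leading term $\frac12\log T$. We explain this contrast in a class of models with discount functions $e^{-s\lambda(t)}$, where $s$ lies in a compact interval. Under two monotonicity conditions on $\lambda'$, the VC dimension is governed by $\min\{\sqrt T,1/\lambda'(T)\}$.

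The main work is in the lower bounds, since with a finite set of payoffs we cannot place roots at will. We count instead. Consider binary plans and unrestricted parameters. We find $O(\sqrt T)$ agents such that the value of a plan to each of them, recorded to $O(\sqrt T)$ bits, determines the plan. There are $2^T$ plans, so the Sauer--Shelah lemma produces $\Omega(\sqrt T)$ agents who can be made to disagree in every possible way. The same auxiliary polynomial proves that plans are determined by these values and gives the matching upper bound.

We end with stream-based active learning. Chase and Prasad found a distribution on which exponential discounting has disagreement coefficient $2$. We give distributions on binary plans for which it is exponential in $T$, and for which choosing the labels saves at most a constant factor over the PAC bound.

\subsubsection*{Related work}

The study of preference relations through their VC dimension is due to Basu and Echenique \cite{BE}. Before \cite{CP}, DasGupta and Sontag \cite{DS} proved logarithmic bounds for recurrent perceptrons with real inputs, which include geometric weights. We know of no earlier determination of the VC dimension of discounting with finitely many payoffs.

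Under exponential discounting, a comparison of two integer plans is the sign of an integer polynomial. Borwein, Erd\'elyi, and K\'os \cite{BEK} proved that a nonzero polynomial of degree $T$ with coefficients in $\{-1,0,1\}$ has $O(\sqrt T)$ zeros in $(0,1)$ and $O(1/\eta)$ zeros in $(0,1-\eta]$. Erd\'elyi \cite{E2} extended both bounds to larger coefficients. Our upper bounds for the three standard models follow quickly from these results and root counting as in \cite{CP}. We include a proof because we also need nonintegral exponents. It adapts the argument of \cite{BEK} as presented in the appendix of \cite{JN}.

In the other direction, Jacob and Nazarov \cite{JN} constructed polynomials with restricted coefficients and $\Omega(\sqrt T)$ distinct zeros in $[0,1]$. Erd\'elyi \cite{E1}, following an outline of Nazarov, gave another proof for coefficients in $\{-1,0,1\}$. It combines the pigeonhole principle with a lower bound on the size of a nonzero polynomial, and it is the closest precedent for our argument. Those results give one polynomial with many sign changes. We obtain all sign patterns on a common set of points, with the sharp dependence on $B$, and also for hyperbolic weights. For geometric weights, signs can also be controlled by rounding with feedback, as in G\"unt\"urk \cite{G} and in \cite{JN}. That method discards an exponentially small tail, which hyperbolic weights do not have. We use a simple form of it in Section \ref{sec:active}, together with the standard obstruction to active learning of Dasgupta \cite{D} and Hanneke and Yang \cite{HY}.

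\section{Model and Preliminaries}

Let $A\subset\RR$ be a finite set of at least two payoffs. A \emph{plan} is a vector in $A^T$. We assume throughout that $T\ge16$. A \emph{model} $\cP$ is a family of discount functions $D_\omega$ indexed by a parameter $\omega$. For $a\in\RR^T$ we write
$$F_a(\omega)=\sum_{t=1}^T a_tD_\omega(t).$$
The agent with parameter $\omega$ has $x\succsim y$ if and only if $F_{x-y}(\omega)\ge0$. The \emph{label} of the pair $(x,y)$ records whether this holds.

\subsection{Learnability}

A set of $n$ pairs of plans is \emph{shattered} if each of its $2^n$ labelings is produced by some parameter. We write $VC_A(\cP)$ for the largest such $n$. We fix the learner's confidence at $99/100$. For a model of VC dimension $d$, PAC learning to error $\eps$ is possible with $O((d+1)/\eps)$ samples, and this is optimal for $d\ge2$ and $\eps\le1/8$; see \cite{H}. In particular, the VC dimension determines the order of the sample complexity.

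It will be convenient to exchange the roles of agents and plans.

\begin{definition}
Parameters $\omega_1,\ldots,\omega_d$ are \emph{split} if for every $\sigma\in\{-1,1\}^d$ there are $x,y\in A^T$ with $\sigma_jF_{x-y}(\omega_j)>0$ for all $j$. We write $VC^*_A(\cP)$ for the largest such $d$.
\end{definition}

This is the dual VC dimension, with strict preferences required. It is the size of the largest committee in which every division of the votes occurs on some pair of plans. As observed by Assouad \cite{A},
\begin{equation}\label{eq:dual}
VC_A(\cP)\ge\lfloor\log VC^*_A(\cP)\rfloor .
\end{equation}
Indeed, index $2^n$ split parameters by $\{0,1\}^n$, and choose the $i$th pair so that its label is the $i$th bit.

We also use the Sauer--Shelah lemma \cite{Sa,Sh}: if a family of subsets of a finite set $\Omega$ shatters no set of more than $d$ elements, then it has at most $\sum_{i\le d}\binom{|\Omega|}{i}\le(|\Omega|+1)^d$ members.

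\subsection{Discounted utility}

We consider the following models.
\begin{itemize}
\item $\ED$, exponential discounting: $D(t)=\delta^t$ with $\delta\in(0,1)$.
\item $\HD$, hyperbolic discounting: $D(t)=1/(1+\alpha t)$ with $\alpha>0$.
\item $\QHD$, quasi-hyperbolic discounting: $D(1)=1$ and $D(t)=\beta\delta^{t-1}$ for $t>1$, with $\beta,\delta\in(0,1)$.
\item $\cP_\lambda$, for a known increasing function $\lambda$: $D(t)=e^{-s\lambda(t)}$ with $s>0$. The discount rate at time $t$ is $s\lambda'(t)$.
\end{itemize}
A superscript $I$ means that $\delta$, $\alpha$, or $s$ is restricted to the interval $I$. The parameter $\beta$ is never restricted.

\section{Main Results}

We first state the results for an analyst who is handed labeled data, and then the result for one who chooses which labels to see.

\subsection*{An analyst who observes}

Our first theorem gives the effect of the precision of the payoffs.

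\begin{thm}\label{thm:precision}
Let $A=\{0,1,\ldots,B\}$ with $B\ge1$, and let $N=\min\{T,\sqrt{T\log(B+1)}\}$. Then $VC^*_A(\ED)$ and $VC^*_A(\HD)$ are $\Theta(N)$. For each $\cP\in\{\ED,\HD,\QHD\}$,
$$\log N-O(1)\le VC_A(\cP)\le\log N+O(\log\log N).$$
All implied constants are absolute.
\end{thm}

In the language of polynomials, there is a set of $\Omega(N)$ points of $(0,1)$ on which integer polynomials of degree less than $T$ and height at most $B$ take every sign pattern. The alternating pattern shows that the bound of \cite{E2} on the number of zeros is attained, up to a constant factor, by distinct zeros of integer polynomials whenever $\log(B+1)\le T$.

So far the three models behave alike. They no longer do so once the analyst has prior knowledge of the parameter.

\begin{thm}\label{thm:separation}
Fix a finite set $A\subset\RR$ with $|A|\ge2$.
\begin{enumerate}[(a)]
\item Let $0<\eta\le1/4$, $I=(0,1-\eta]$, and $M=\min\{\sqrt T,1/\eta\}$. Then
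$$VC_A(\ED^I),\ VC_A(\QHD^I)=\log M+O(\log\log M),$$
with constants depending only on $A$. In particular, both are bounded as $T\to\infty$ with $\eta$ fixed.
\item For every interval $I\subseteq(0,\infty)$ of positive length,
$$VC_A(\HD^I)=\tfrac12\log T+O(\log\log T),$$
with constants depending only on $A$ and $I$.
\end{enumerate}
\end{thm}

The table shows the leading terms. In the last column, $\delta$ or $\alpha$ ranges over a fixed compact interval of positive length. With real payoffs this restriction has no effect on the leading term, because any $T$ values of $\delta$ or $\alpha$ are split by interpolation.

\begin{center}
\begin{tabular}{lccc}
\hline
 & real payoffs \cite{CP} & fixed finite $A$ & fixed finite $A$, compact $I$\\
\hline
exponential & $\log T$ & $\frac12\log T$ & $O(1)$\\
quasi-hyperbolic & $\log T$ & $\frac12\log T$ & $O(1)$\\
hyperbolic & $\log T$ & $\frac12\log T$ & $\frac12\log T$\\
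\hline
\end{tabular}
\end{center}

For example, consider binary plans of arbitrary finite length. Exponential discounting with $\delta\le0.99$ is PAC learnable on this domain. Hyperbolic discounting is not, even if $\alpha$ is known in advance to a hundred decimal places.

The next theorem gives a structural criterion that covers the range between these two behaviors.

\begin{thm}\label{thm:rate}
Fix a finite set $A\subset\RR$ with $|A|\ge2$ and an interval $I=[s_0,s_1]$ with $0<s_0<s_1$. Let $\lambda:[1,\infty)\to(0,\infty)$ be continuously differentiable. Suppose that $\lambda'(t)$ is positive and nonincreasing, and that $t\lambda'(t)$ is nondecreasing. Put $M=4+\min\{\sqrt T,1/\lambda'(T)\}$. Then
$$VC_A(\cP_\lambda^I)=\log M+O(\log\log M),$$
with constants depending only on $A$, $I$, and $\lambda$.
\end{thm}

Within this class, the sample complexity is bounded in $T$ exactly when the discount rate does not tend to zero. Taking $\lambda(t)=t^b$ with $0<b\le1$ gives the constant sensitivity model of Ebert and Prelec \cite{EP} with known $b$. Its VC dimension is
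$$\min\{\tfrac12,\,1-b\}\log T+O(\log\log T),$$
so every leading constant in $[0,\frac12]$ occurs. Taking $\lambda(t)=\ln(1+\alpha t)$ gives the model of Loewenstein and Prelec \cite{LP} with known $\alpha$, where the constant is $\frac12$.

\subsection*{An analyst who asks}

For exponential discounting with binary plans and $\delta\le0.9$, Theorem \ref{thm:separation} shows that $O(1/\eps)$ random labeled pairs suffice. In the worst case, selecting the labels does not improve this order.

\begin{thm}\label{thm:active}
Let $I=[0.85,0.9]$, let $T$ be sufficiently large, and let $2^{-T/14}\le\eps\le1/8$. There is a distribution $\mu$ on pairs of binary plans with the following properties. Some preference in $\ED^I$ has disagreement coefficient $\lfloor1/(2\eps)\rfloor$. Every stream-based learner for $\ED^I$ with error $\eps$ needs at least $1/(8\eps)$ labels in the worst case, even if it knows $\mu$.
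\end{thm}

Some exponential restriction on $\eps$ is necessary. A label depends only on $x-y\in\{-1,0,1\}^T$, so $3^T$ labels always suffice.

\section{PAC Learning}

In this section we prove Theorems \ref{thm:precision}--\ref{thm:rate}. Both the upper and the lower bounds use a polynomial that isolates the first period in which two plans differ.

\begin{lem}\label{lem:peak}
Let $L$ be an integer with $1\le L\le W$, and let $m=4\lceil3\sqrt{WL}\rceil$, so that $12\sqrt{WL}\le m\le16\sqrt{WL}$. Let $\tau_1<\cdots<\tau_k\le W$ satisfy $\tau_j\ge j$. There is a polynomial $q(\tau)=\prod_{i=1}^m(1-\tau/\zeta_i)$ with
$$0<\zeta_i\le W,\qquad \prod_{i=1}^m\frac W{\zeta_i}\le4^m,\qquad \sum_{j=1}^k|q(\tau_j)|\le2^{-L-1}.$$
\end{lem}

\begin{proof}
Let $\ell=m/4\ge L$, let $\xi_i=W\sin^2\frac{\pi i}{2\ell+1}$ for $1\le i\le\ell$, and let $p(\tau)=\prod_{i=1}^\ell(1-\tau/\xi_i)$. We use the classical identities
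$$p(W\sin^2\varphi)=\frac{\sin((2\ell+1)\varphi)}{(2\ell+1)\sin\varphi},\qquad \prod_{i=1}^\ell\frac W{\xi_i}=\frac{4^\ell}{2\ell+1}.$$
Since $(2\ell+1)^2\ge36WL$, we have $p(\tau)^2\le1/(36\tau)$ on $(0,W]$. For $i\le L$ we also have $\xi_i\le\pi^2i^2/(36L)\le i/2$.

Obtain $\tilde p$ from $p$ by replacing $\xi_i$ with $\tau_i$ for each $i\le\min\{L,k\}$, and set $q=p^3\tilde p$. The replaced roots increase and stay at most $W$, so the first two claims hold. We have $q(\tau_j)=0$ for $j\le L$. If $j>L\ge i$, then $\tau_j>\tau_i\ge2\xi_i$, so
$$\left|1-\frac{\tau_j}{\tau_i}\right|\le\frac12\left|1-\frac{\tau_j}{\xi_i}\right|.$$
Hence $|q(\tau_j)|\le2^{-L}p(\tau_j)^4\le2^{-L}(36j)^{-2}$. Summing over $j$ gives the last claim.
\end{proof}

\subsection{Counting zeros}

Zeros are counted without multiplicity unless we say otherwise. For integral exponents, the next lemma is known up to the values of the constants \cite{BEK,E2}.

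\begin{lem}\label{lem:zeros}
Let $E(s)=\sum_{j=0}^kc_je^{-s\tau_j}$ have real coefficients and exponents, with $\tau_{j+1}-\tau_j\ge1$ and $1\le|c_j|\le2^L$ for an integer $L\ge1$.
\begin{enumerate}[(a)]
\item If $\tau_k-\tau_0\le W$, then $E$ has at most $\min\{k,16\sqrt{WL}\}$ zeros in $(0,\infty)$.
\item If $0<\eta\le1$, then $E$ has at most $1024L/\eta$ zeros in $[\eta,\infty)$.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume $\tau_0=0$. By Rolle's theorem, the operator $f\mapsto f+f'/\zeta=\zeta^{-1}e^{-\zeta s}(e^{\zeta s}f)'$ lowers the number of zeros in an interval by at most one. Let $q$ be as in Lemma \ref{lem:peak}, and apply this operator for each of its roots. It follows that $E$ has at most $m$ zeros in any interval on which
$$\widetilde E(s)=c_0+\sum_{j=1}^kc_jq(\tau_j)e^{-s\tau_j}$$
does not vanish.

(a) Descartes' rule of signs gives the bound $k$. Since $k\le W$, this settles the case $L>W$. If $L\le W$, then Lemma \ref{lem:peak} gives $|\widetilde E(s)|\ge1/2$ for $s>0$.

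(b) Take $W=4096L/\eta^2$, and apply Lemma \ref{lem:peak} to the exponents in $(0,W]$. Then $m\le1024L/\eta$ and $2m/W\le\eta/2$. For $\tau>W$,
$$|q(\tau)|\le\prod_i\frac\tau{\zeta_i}\le(4\tau/W)^m\le e^{2m\tau/W}\le e^{\eta\tau/2}.$$
Thus for $s\ge\eta$,
$$\sum_{\tau_j>W}|q(\tau_j)|e^{-s\tau_j}\le\frac{e^{-\eta W/2}}{1-e^{-\eta/2}}\le\frac4\eta e^{-2048L/\eta}<2^{-L-1}.$$
Together with Lemma \ref{lem:peak}, this gives $|\widetilde E(s)-c_0|<1\le|c_0|$.
\end{proof}

Part (a) passes to hyperbolic discounting through the classical rule of signs for the Laplace transform \cite[Part V]{PS}.

\begin{lem}\label{lem:laplace}
Let $a\ne0$. If $E(s)=\sum_ta_te^{-st}$ changes sign exactly $k$ times on $(0,\infty)$, then $\sum_ta_t/(1+\alpha t)$ has at most $k$ zeros with $\alpha>0$.
\end{lem}

\begin{proof}
With $z=1/\alpha$, the sum equals $z\int_0^\infty e^{-zs}E(s)\,ds$. Suppose it vanishes at distinct $z_0,\ldots,z_k>0$. Choose a nonzero combination $h(s)=\sum_ib_ie^{-z_is}$ that vanishes at the $k$ sign changes of $E$. By Descartes' rule, which counts multiplicities, these zeros of $h$ are simple and there are no others. So $hE$ does not change sign and is not identically zero. But $\int_0^\infty hE=0$, a contradiction.
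\end{proof}

We convert bounds on zeros into bounds on dimension by counting sign patterns, as in \cite{CP}.

\begin{lem}\label{lem:count}
Let $Z\ge4$.
\begin{enumerate}[(a)]
\item Let $\cP$ be one of $\ED^I,\HD^I,\cP_\lambda^I$. If $F_{x-y}$ has at most $Z$ zeros in $I$ for all distinct $x,y\in A^T$, then $VC^*_A(\cP)\le Z+1$ and $VC_A(\cP)\le\log Z+O(\log\log Z)$.
\item Let $\Delta=A-A$ and $\Delta'=\Delta\cup\{b_1b_2-b_3b_4:b_i\in\Delta\}$. If every nonzero polynomial of degree less than $T$ with coefficients in $\Delta'$ has at most $Z$ zeros in $I$, then $VC_A(\QHD^I)\le\log Z+O(\log\log Z)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Alternating signs at $d$ points force $d-1$ zeros. The zeros arising from $n$ pairs of distinct plans divide $I$ into at most $2nZ+1$ points and intervals, on each of which all labels are constant. So shattering requires $2^n\le2nZ+1$.

(b) Let $a^i$ be the difference of the $i$th pair, and let $P_i(\delta)=\sum_{t\ge2}a^i_t\delta^{t-1}$. The $i$th label records whether $a^i_1/\beta+P_i(\delta)\ge0$. The nonzero polynomials among $P_i$ and $a_1^iP_j-a_1^jP_i$, $i<j$, divide $I$ into at most $2n^2Z+1$ pieces on which their signs are constant. On each piece, the labels with $a^i_1=0$ are constant. The remaining labels are determined by the position of $1/\beta$ among the thresholds $-P_i(\delta)/a^i_1$, whose order, including ties, is constant on the piece. There are at most $2n+1$ positions, so shattering requires $2^n\le(2n+1)(2n^2Z+1)$.

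In both cases $2^n\le9n^3Z$ for $n\ge1$, which gives the stated bound.
\end{proof}

\subsection{Splitting many agents}

The following proposition is the source of all our lower bounds on VC dimension.

\begin{prop}\label{prop:split}
Let $1\le L\le S$ be integers, let $W=8S$, and let $m=4\lceil3\sqrt{WL}\rceil$, so that $33\sqrt{SL}\le m\le46\sqrt{SL}$. Suppose that
\begin{enumerate}[(i)]
\item $\nu_1,\ldots,\nu_S\in[0,1]$ is a monotone sequence whose consecutive terms are at least $1/W$ apart;
\item $1\ge w_1\ge\cdots\ge w_S\ge2^{-m}$;
\item $\phi(u)=e^{-mu}$ or $\phi(u)=1/(1+u)$.
\end{enumerate}
Put $G_a(u)=\sum_{t=1}^Sa_tw_t\phi(u\nu_t)$. For every $0<\rho\le2^{-12}$ there is a set $U\subset(0,\rho]$ with
$$|U|\ge\frac{\sqrt{SL}}{300\log(1/\rho)}$$
such that, for every $\sigma:U\to\{-1,1\}$, some $x,y\in\{0,\ldots,2^L-1\}^S$ satisfy $\sigma(u)G_{x-y}(u)>0$ for all $u\in U$.
\end{prop}

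\begin{proof}
We will use the inequalities $2^LS\le2^mm^2\le4^m$ and $64^m\le\rho^{-m/2}$. In the first two steps, $a$ is any nonzero integer vector with $|a_t|\le2^L$ for all $t$.

\medskip
\emph{Step 1: $G_a$ has a Taylor coefficient of order at most $m$ that is not too small.} Let $t_0$ be the first index with $a_{t_0}\ne0$. Apply Lemma \ref{lem:peak} to $\tau_j=W|\nu_{t_0+j}-\nu_{t_0}|$, for $1\le j\le S-t_0$. Let $Q(\nu)=q(\pm W(\nu-\nu_{t_0}))$, with the plus sign if the $\nu_t$ increase and the minus sign otherwise. Since the weights are nonincreasing,
$$\Big|\sum_ta_tw_tQ(\nu_t)\Big|\ge w_{t_0}\big(1-2^L\cdot2^{-L-1}\big)\ge2^{-m-1}.$$
The $i$th linear factor of $Q$ is $(W/\zeta_i)(\zeta_i/W\pm\nu_{t_0}\mp\nu)$. The absolute values of the coefficients of $Q$ therefore sum to at most $\prod_i(3W/\zeta_i)\le12^m$. Write $M_k=\sum_ta_tw_t\nu_t^k$. It follows that for some $k\le m$,
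$$|M_k|\ge2^{-m-1}12^{-m}\ge64^{-m}.$$
On the other hand, $|M_k|\le2^LS\le4^m$ for all $k$.

The Taylor coefficients $\phi_k$ of $\phi$ have absolute value $m^k/k!$ or $1$. In either case $|\phi_k|\ge1$ for $k\le m$, and $|\phi_k|\le4^m$ for all $k$. For $|u|<1$ we have $G_a(u)=\sum_kg_ku^k$ with $g_k=\phi_kM_k$, and so
\begin{equation}\label{eq:taylor}
\max_{k\le m}|g_k|\ge64^{-m},\qquad\sup_k|g_k|\le64^m.
\end{equation}

\emph{Step 2: $G_a$ is not too small on a fixed grid.} Let $n=5m$, $\gamma=\rho^{5m}$, and $u_j=\rho j/n$ for $1\le j\le n$. We claim that
\begin{equation}\label{eq:separated}
\max_j|G_a(u_j)|\ge\gamma.
\end{equation}
Let $P(v)=\sum_{k<n}g_k\rho^kv^k$. The absolute values of the coefficients of the $j$th Lagrange polynomial for the nodes $1/n,\ldots,n/n$ sum to at most $(2n)^{n-1}/((j-1)!(n-j)!)$. The sum of these bounds over $j$ is
$$\frac{(4n)^{n-1}}{(n-1)!}\le(4e)^n\le64^{5m}.$$
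By \eqref{eq:taylor}, $P$ has a coefficient of absolute value at least $64^{-m}\rho^m$. Lagrange interpolation therefore gives
$$\max_j|P(j/n)|\ge64^{-6m}\rho^m\ge\rho^{4m}.$$
Also $|G_a(u_j)-P(j/n)|\le2\cdot64^m\rho^{5m}\le2\rho^{9m/2}$. Since $\rho^{4m}-2\rho^{9m/2}\ge\rho^{5m}$, this proves \eqref{eq:separated}.

\medskip
\emph{Step 3: counting.} We encode each plan by the region under the graph of its values, as is standard in the study of pseudo-dimension (see \cite{HL}). For $x\in\{0,\ldots,2^L-1\}^S$ we have $0\le G_x(u_j)\le4^m$. Define
$$\Omega=\{1,\ldots,n\}\times\{1,\ldots,\lfloor4^m/\gamma\rfloor\},\qquad\Gamma(x)=\{(j,i)\in\Omega:G_x(u_j)\ge i\gamma\}.$$
Applying \eqref{eq:separated} to differences of plans shows that the $2^{LS}$ sets $\Gamma(x)$ are distinct. Moreover $|\Omega|+1\le5m4^m\rho^{-5m}+1\le\rho^{-6m}$. By the Sauer--Shelah lemma, the sets $\Gamma(x)$ shatter some $J\subseteq\Omega$ with
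$$|J|\ge\frac{LS}{6m\log(1/\rho)}\ge\frac{\sqrt{SL}}{300\log(1/\rho)}.$$
If $i<i'$, then every $\Gamma(x)$ containing $(j,i')$ contains $(j,i)$. So the elements of $J$ have distinct first coordinates, and $U=\{u_j:(j,i)\in J\}$ has $|J|$ elements.

Given $\sigma$, let $J^+=\{(j,i)\in J:\sigma(u_j)=1\}$. Choose $x$ and $y$ with $\Gamma(x)\cap J=J^+$ and $\Gamma(y)\cap J=J\setminus J^+$. For $(j,i)\in J^+$ we have $G_x(u_j)\ge i\gamma>G_y(u_j)$. For the other elements of $J$, the same holds with $x$ and $y$ exchanged.
\end{proof}

We now write discounted sums in the form required by the proposition.

\begin{cor}\label{cor:split}
Let $1\le L\le S\le T/2$ with $L,S$ integers, and let $0<\rho\le2^{-12}$. Put $A=\{0,\ldots,2^L-1\}$ and $d=\sqrt{SL}/(300\log(1/\rho))$.
\begin{enumerate}[(a)]
\item Suppose that the increments of $\lambda$ within the last $S$ periods lie in $[r,2r]$, where $r>0$. Let $s_0\ge0$ satisfy $s_0r\sqrt S\le\sqrt L$. Then plans that pay only in these periods split at least $d$ parameters of $\cP_\lambda$ in the interval $(s_0,\ s_0+23\rho r^{-1}\sqrt{L/S}\,]$.
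\item Let $0\le z_0\le S$. Then plans in $A^T$ split at least $d$ parameters of $\HD$ with $1/\alpha\in(z_0,\ z_0+\rho T]$.
\end{enumerate}
\end{cor}

\begin{proof}
(a) Let $\lambda_1<\cdots<\lambda_S$ be the values of $\lambda$ on these periods. Take
$$\nu_t=\frac{\lambda_t-\lambda_1}{2rS},\qquad w_t=e^{-s_0(\lambda_t-\lambda_1)},\qquad\phi(u)=e^{-mu}.$$
The $\nu_t$ lie in $[0,1]$ and have gaps at least $1/(2S)$. Also $w_S\ge e^{-2s_0rS}\ge e^{-2\sqrt{SL}}\ge2^{-m}$. For $s=s_0+mu/(2rS)$ we have
$$\sum_ta_te^{-s\lambda_t}=e^{-s\lambda_1}G_a(u).$$
Apply Proposition \ref{prop:split}, noting that $m/(2rS)\le23r^{-1}\sqrt{L/S}$.

(b) Use the periods $S+1,\ldots,2S$. Let $R=z_0+S\in[S,2S]$, and take
$$\nu_t=w_t=\frac R{R+t},\qquad\phi(u)=\frac1{1+u}.$$
The $\nu_t$ decrease, lie in $[\frac12,1]$, and have gaps at least $1/(4R)\ge1/(8S)$. For $1/\alpha=z=z_0+Ru$ we have
$$\sum_{t=1}^S\frac{a_t}{1+\alpha(S+t)}=\sum_{t=1}^S\frac{za_t}{R+t+Ru}=\frac zR\,G_a(u).$$
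Apply Proposition \ref{prop:split}, noting that $R\le T$.
\end{proof}

The difference between the models is visible here. In (a), a lower bound on the discount rate limits the number of periods that can be used. In (b), a fixed $z_0$ permits half of the horizon to be used once $T$ is large.

\subsection{The VC dimensions}

\begin{proof}[Proof of Theorem \ref{thm:precision}]
For the upper bounds, write $\delta=e^{-s}$. Apply Lemma \ref{lem:zeros}(a), after deleting zero terms, with $W=T$ and $L=3\lceil\log(B+1)\rceil$. It shows that a nonzero integer polynomial of degree at most $T$ and height at most $2B^2$ has $O(N)$ zeros in $(0,1)$. By Lemma \ref{lem:laplace}, the same bound holds for the zeros of $F_{x-y}$ under hyperbolic discounting. Lemma \ref{lem:count} gives all the upper bounds.

For the lower bounds, take
$$S=\lfloor T/2\rfloor,\qquad L=\min\{S,\lfloor\log(B+1)\rfloor\},\qquad\rho=2^{-12}.$$
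Then $2^L-1\le B$ and $\sqrt{SL}=\Omega(N)$. Corollary \ref{cor:split}(a), with $\lambda(t)=t$, $r=1$, and $s_0=0$, gives $VC^*_A(\ED)=\Omega(N)$. The plans used pay nothing in period $1$. On such plans, a quasi-hyperbolic agent agrees with the exponential agent having the same $\delta$, so $VC^*_A(\QHD)=\Omega(N)$ as well. Corollary \ref{cor:split}(b), with $z_0=0$, gives $VC^*_A(\HD)=\Omega(N)$. Now apply \eqref{eq:dual}.
\end{proof}

In the next two proofs $A$ is a fixed finite set. The coefficient sets in Lemma \ref{lem:count} are then finite, so after rescaling, Lemma \ref{lem:zeros} applies with $L$ depending only on $A$. For lower bounds it is enough to treat $A=\{0,1\}$, since replacing $0$ and $1$ by payoffs $b<b'$ multiplies each $F_{x-y}$ by $b'-b$. We therefore use Corollary \ref{cor:split} with $L=1$.

\begin{proof}[Proof of Theorem \ref{thm:separation}]
(a) If $e^{-s}\le1-\eta$, then $s\ge\eta$. By the two parts of Lemma \ref{lem:zeros}, we may take $Z=O(M)$ in both parts of Lemma \ref{lem:count}. This gives the upper bounds.

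For the lower bounds, apply Corollary \ref{cor:split}(a) with $\lambda(t)=t$, $r=1$, $s_0=2\eta$, $S=\lfloor M^2/4\rfloor$, and $\rho=2^{-12}$. The hypotheses hold because $4\le S\le T/4$ and $s_0\sqrt S\le\eta M\le1$. We obtain $\Omega(M)$ split discount factors, all at most $e^{-2\eta}\le1-\eta$. Period $1$ is again unused, so \eqref{eq:dual} gives the lower bound $\log M-O(1)$ for both models.

(b) By Lemmas \ref{lem:zeros}(a) and \ref{lem:laplace}, we may take $Z=O(\sqrt T)$ in Lemma \ref{lem:count}(a). For the lower bound, fix $z_0,h>0$ such that $1/z\in I$ for all $z\in(z_0,z_0+h]$. For large $T$, Corollary \ref{cor:split}(b) applies with $S=\lfloor T/2\rfloor$ and $\rho=h/T$. It gives $VC^*_A(\HD^I)=\Omega(\sqrt T/\log T)$, and \eqref{eq:dual} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $r=\lambda'(T)$. The two monotonicity assumptions give
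\begin{equation}\label{eq:rate}
r\le\lambda'(t)\le rT/t\qquad(1\le t\le T).
\end{equation}
So the numbers $\lambda(1)/r,\ldots,\lambda(T)/r$ have gaps at least $1$ and lie in an interval of length $T\ln T$. Apply Lemma \ref{lem:zeros} to $F_{x-y}$ as a function of $rs$. Part (a) bounds the number of zeros in $I$ by $O(\sqrt{T\log T})$. Part (b), with $\eta=\min\{1,rs_0\}$, bounds it by $O(1+1/r)$. We use the second bound if $1/r\le\sqrt T$ and the first otherwise. In both cases we may take $Z=O(M\sqrt{\log M})$, and Lemma \ref{lem:count}(a) gives the upper bound.

For the lower bound we may assume that $M$ exceeds a large constant. Let
$$S=\big\lfloor\min\{T/2,(s_0r)^{-2}\}\big\rfloor=\Theta(M^2).$$
Then $s_0r\sqrt S\le1$. By \eqref{eq:rate}, the increments of $\lambda$ within the last $S$ periods lie in $[r,2r]$. If $1/r\le\sqrt T$, then $r\ge1/M$. Otherwise $r\ge\lambda'(1)/T\ge\lambda'(1)/M^2$. So for a small constant $c>0$, the choice $\rho=c/M^2$ satisfies $\rho\le2^{-12}$ and $23\rho/(r\sqrt S)\le s_1-s_0$. Corollary \ref{cor:split}(a) gives $VC^*_A(\cP_\lambda^I)=\Omega(M/\log M)$, and we conclude by \eqref{eq:dual}.
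\end{proof}

\emph{Remark.} We have not determined the $\log\log$ terms. For hyperbolic discounting with fixed $A$ and a fixed compact interval, our bounds also leave $VC_A^*$ between the orders $\sqrt T/\log T$ and $\sqrt T$. As in \cite{CP}, choices are noiseless, and the plans in our lower bounds may be extremely close in value.

\section{Active Learning}\label{sec:active}

In this section we prove Theorem \ref{thm:active}.

\subsection{Preliminaries}

A stream-based learner sees unlabeled pairs drawn independently from $\mu$ and may request the label of any pair as it arrives. Its cost is the number of requests. Given a target preference and $R>0$, consider the preferences in the model that differ from the target on a set of measure at most $R$. Let $\operatorname{Dis}(R)$ be the set of pairs on which some two of them disagree. The \emph{disagreement coefficient} of the target is
$$\theta=\sup_{R>0}\frac{\mu(\operatorname{Dis}(R))}{R}.$$

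\subsection{Plans that single out a discount factor}

We construct a comparison on which a given agent disagrees with all but its nearest neighbors.

\begin{lem}\label{lem:needle}
Let $I=[0.85,0.9]$, and suppose that $\eta=20\cdot0.9^T$ is at most $0.01$. For every $\delta\in I$ there are $x,y\in\{0,1\}^T$ such that, under exponential discounting, $F_{x-y}(\delta)<0$, while $F_{x-y}(z)>0$ for all $z\in I$ with $|z-\delta|\ge2\sqrt\eta$.
\end{lem}

\begin{proof}
Let
$$h(z)=\Big(1-\frac z\delta\Big)^2\Big(1+\frac z{2\delta}\Big)-\frac{\eta z}\delta=1-b_1z+b_3z^3,$$
where $b_1=(\frac32+\eta)/\delta\in(0,2)$ and $b_3=1/(2\delta^3)\in(0,1)$. Then $h(\delta)=-\eta$. If $z\in I$ and $|z-\delta|\ge2\sqrt\eta$, then $h(z)\ge4\eta-2\eta=2\eta$.

We multiply $h$ by a positive function so as to make its coefficients integers. Set $v_t=0$ for $t<0$ and $v_0=a_0=1$. For $t\ge1$ define
$$e_t=b_1v_{t-1}-b_3v_{t-3},\qquad a_t=-\lfloor e_t\rfloor,\qquad v_t=e_t+a_t.$$
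Every $v_t$ lies in $[0,1]$, so $e_t\in(-1,2)$ and $a_t\in\{-1,0,1\}$. Comparing coefficients gives
$$\sum_{t\ge0}a_tz^t=h(z)\sum_{t\ge0}v_tz^t\qquad(0\le z<1).$$
The last sum is at least $1$. Hence the left side is at most $-\eta$ at $\delta$, and at least $2\eta$ at the other points in the statement. Deleting the terms with $t\ge T$ changes its value on $I$ by at most $10\cdot0.9^T=\eta/2$, which preserves these signs. Finally, choose binary plans with $x_t-y_t=a_{t-1}$, so that $F_{x-y}(z)=z\sum_{t<T}a_tz^t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:active}]
Let $K=\lfloor1/(2\eps)\rfloor$, so that $4\le K\le2^{T/14}$. Since $0.9^{-1/2}>2^{1/14}$, for large $T$ there are $\delta_0,\ldots,\delta_K\in I$ at mutual distances at least $2\sqrt\eta$. For $1\le i\le K$, let $(x^i,y^i)$ be the pair given by Lemma \ref{lem:needle} for $\delta_i$. Let $\mu$ be uniform on these $K$ pairs. The agent $\delta_0$ prefers $x^i$ in every pair, and the agent $\delta_i$ differs from $\delta_0$ on the $i$th pair only. In the terminology of \cite{HY}, the pairs form a star set.

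For the target $\delta_0$, the measure $\mu(\operatorname{Dis}(R))$ is $0$ when $R<1/K$ and $1$ when $R\ge1/K$. So $\theta=K$.

Now draw the target uniformly from $\delta_1,\ldots,\delta_K$. Each pair has mass greater than $\eps$, so a successful learner must label all $K$ pairs correctly. Suppose that the learner requests at most $k$ labels. Fix the stream and the learner's randomness, and run it with the labels of $\delta_0$. It gives the same output for every target $\delta_i$ whose pair is not queried in this run, and that output is correct for at most one of them. So it succeeds for at most $k+1$ targets. Confidence $99/100$ therefore requires $k+1\ge0.99K$, and hence $k\ge K/2\ge1/(8\eps)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{A} P. Assouad. Densit\'e et dimension. \emph{Ann. Inst. Fourier} 33 (1983).

\bibitem{BE} P. Basu and F. Echenique. On the falsifiability and learnability of decision theories. \emph{Theoretical Economics} 15 (2020).

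\bibitem{BEK} P. Borwein, T. Erd\'elyi, and G. K\'os. Littlewood-type problems on $[0,1]$. \emph{Proc. London Math. Soc.} 79 (1999), 22--46.

\bibitem{CP} Z. Chase and S. Prasad. Learning time dependent choice. \emph{ITCS} 2019. arXiv:1809.03154.

\bibitem{DS} B. DasGupta and E. D. Sontag. Sample complexity for learning recurrent perceptron mappings. \emph{NIPS} 1995, 204--210.

\bibitem{D} S. Dasgupta. Coarse sample complexity bounds for active learning. \emph{NIPS} 2005.

\bibitem{EP} J. E. J. Ebert and D. Prelec. The fragility of time: time-insensitivity and valuation of the near and far future. \emph{Management Science} 53 (2007).

\bibitem{E1} T. Erd\'elyi. Extensions of the Bloch--P\'olya theorem on the number of real zeros of polynomials (II). arXiv:2407.16120, 2024.

\bibitem{E2} T. Erd\'elyi. The number of real zeros of polynomials with constrained coefficients. arXiv:2409.09553, 2024.

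\bibitem{G} C. S. G\"unt\"urk. Approximation by power series with $\pm1$ coefficients. \emph{Int. Math. Res. Not.} (2005).

\bibitem{H} S. Hanneke. The optimal sample complexity of PAC learning. \emph{J. Mach. Learn. Res.} 17 (2016).

\bibitem{HY} S. Hanneke and L. Yang. Minimax analysis of active learning. \emph{J. Mach. Learn. Res.} 16 (2015). arXiv:1410.0996.

\bibitem{HL} D. Haussler and P. M. Long. A generalization of Sauer's lemma. \emph{J. Combin. Theory Ser. A} 71 (1995).

\bibitem{JN} M. Jacob and F. Nazarov. The Newman algorithm for constructing polynomials with restricted coefficients and many real roots. arXiv:2404.07971, 2024.

\bibitem{LP} G. Loewenstein and D. Prelec. Anomalies in intertemporal choice: evidence and an interpretation. \emph{Quarterly Journal of Economics} 107 (1992).

\bibitem{PS} G. P\'olya and G. Szeg\H{o}. \emph{Problems and Theorems in Analysis II}. Springer, 1976.

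\bibitem{Sa} N. Sauer. On the density of families of sets. \emph{J. Combin. Theory Ser. A} 13 (1972).

\bibitem{Sh} S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. \emph{Pacific J. Math.} 41 (1972).

\end{thebibliography}
\end{document}
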